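# Hybrid Gains in Semi-Supervised Kernel Ridge Fréchet Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge Fréchet regression can learn its $s$ spectral features from the $n$ labeled covariates or from a pooled sample of size $N$. Seo, Kim and Kim (2026) proposed hybrids of these two endpoint fits. We ask when a hybrid beats both endpoints, and how many unlabeled covariates it needs to do so. We first show that, for Hadamard responses, all hybrids attain the endpoint rate uniformly over mixing weights and without an eigengap. We then compare worst-case risks for Hilbert responses, a class of power-law kernels, and small ridge. At the optimal rank, pooling alone increases the risk by a fraction of order $s/n$, whereas mixing predictions decreases it by a fraction of order $s\log s/n$. Mixing representations can decrease it by a constant factor. This gain needs only $s=o(\sqrt n)$ unlabeled covariates, and is impossible with $o(s/\log^2 n)$.

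## 1 Introduction

Fréchet regression predicts a random object by minimizing a weighted sum of squared distances (Petersen and Müller, 2019). Seo, Kim and Kim (2026), henceforth SKK, obtain the weights by ridge regression on kernel principal components. Following Ji et al. (2012) and Kim and Kim (2026), they allow unlabeled covariates to enter the components. They also combine the labeled-only and pooled fits through a representation hybrid (RH), a prediction hybrid (PH), and a two-level hybrid (TH).

In their six simulations, pooling loses to the labeled-only fit twice, while PH has lower mean loss than both endpoints every time. In one setting, RH removes a third of the loss although pooling gives no gain. Their theory bounds PH by the worse endpoint. For RH and TH with fixed interior weights, their bound diverges at the tuning that balances bias and variance.

Related work on principal component regression concerns a single spectral subspace. It includes comparisons with population components up to constants (Hucker and Wahl, 2023), proportional asymptotics (Green and Romanov, 2024), and comparisons among spectral filters (Kim et al., 2026). Dang et al. (2026) mix a ridge predictor with a student trained on fresh unlabeled covariates. The mechanism found below has two classical precedents: tapering improves on sharp truncation (Pinsker, 1980), and averaging random fits softens a hard threshold (Bühlmann and Yu, 2002). We know of no earlier risk expansion for regression on two nested-sample eigenspaces.

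### 1.1 Contribution

- **A rate for every hybrid.** RH and TH attain $n^{-(qr-1)/(qr)}$ uniformly over their weights, where $q$ and $r$ are the spectral and source exponents. We also remove SKK's eigengap condition and relax $qr>2$ to $qr>4/3$.
- **Exact gains from pooling and prediction mixing.** We find both leading constants. At the optimal rank, pooling is harmful and every fixed interior PH weight beats both endpoints.
- **Constant-factor gains from representation mixing.** A single parameter, combining the ridge, mixing weight and sample sizes, governs RH. Depending on it, RH can be better or worse than both endpoints by a constant factor.
- **The unlabeled sample size.** Up to a factor $\log^2n$, a constant-factor gain requires $s$ unlabeled covariates.

## 2 Estimation and Theoretical Guarantees

### 2.1 Sampling Scheme and Regression Model

Let $X$ have compact support in a Polish space, and let $Y$ take values in a separable Hadamard space $(\mathcal Y,d)$. The target is
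$$m_\oplus(x)=\operatorname*{argmin}_y\mathbb E[d^2(y,Y)\mid X=x].$$
We observe i.i.d. covariates $X_1,\dots,X_N$, with conditionally independent responses on an independent uniform subset $L$ of size $n$. Write
$$\mathscr X=\sigma(X_1,\dots,X_N,L),\qquad \mathfrak R(g)=\int d^2(g,m_\oplus)\,d\mathbb P_X.$$
The norms $\|\cdot\|_2$ and $\|\cdot\|_n$ refer to $\mathbb P_X$ and the labeled empirical law.

Fix a bounded continuous positive definite kernel. Let $\mathcal H$ be the RKHS of its $\mathbb P_X$-centered version, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and mean-zero, $L^2$-orthonormal eigenfunctions $\phi_j$.

### 2.2 Spectral Fits and Hybrids

For $\bullet\in\{\mathrm L,\mathrm N\}$, let $\widehat{\mathcal T}^\bullet$ be the empirically centered covariance operator on $\mathcal H$ of the labeled or pooled sample. Let $\widehat\Pi^\bullet$ project onto its $s$ leading eigenvectors, with ties broken by a fixed measurable rule.

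For scalar data $(y_i)_{i\in L}$, ridge $\xi>0$ and $\alpha\in[0,1]$, minimize
$$\|y-c-h^{\mathrm L}-h^{\mathrm N}\|_n^2+\xi\Big\{\frac{\|h^{\mathrm L}\|_{\mathcal H}^2}{1-\alpha}+\frac{\|h^{\mathrm N}\|_{\mathcal H}^2}{\alpha}\Big\}\tag{1}$$
over $c\in\mathbb R$ and $h^\bullet\in\operatorname{ran}\widehat\Pi^\bullet$, omitting a component of weight zero. This is SKK's ridge fit on concatenated features. The fitted function is $\sum_iw_i^\alpha(x)y_i$, with weights summing to one.

The **RH** estimator $\widehat m^\alpha(x)$ is a measurable $\varepsilon_{\rm opt}$-minimizer of $\sum_iw_i^\alpha(x)d^2(\cdot,Y_i)$. The endpoints are $\widehat m^{\mathrm L}=\widehat m^0$ and $\widehat m^{\mathrm N}=\widehat m^1$. The **TH** estimator $\widehat m_{\alpha,\eta}(x)$ lies at fraction $\eta$ along the geodesic from $\widehat m^{\mathrm L}(x)$ to $\widehat m^\alpha(x)$. Taking $\alpha=1$ gives **PH**.

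### 2.3 Regularity Conditions

For $t=(z,y)$ with $z$ in the image of $m_\oplus$ and $y\ne z$, SKK's normalized contrast is
$$\psi_t(v)=\frac{d^2(y,v)-d^2(z,v)}{d(y,z)}-d(y,z).$$
Put $h_t(x)=\mathbb E[\psi_t(Y)\mid X=x]$. We use their response conditions and, as they do, measurable separable versions of indexed processes.

**(M)** *The map $m_\oplus$ is measurable, and $\sup_x\mathbb E[d^2(Y,y_*)\mid X=x]<\infty$ for some $y_*$.*

**(R1)** *For some $0<r\le1$ with $\sum_j\lambda_j^r<\infty$, we have $h_t-\mathbb Eh_t(X)=\sum_jc_j(t)\phi_j$ and $\sup_t\sum_jc_j(t)^2/\lambda_j^r\le B_r^2$.*

**(R2)** *For all $x_i$, real $w_i$, and independent $Y_i\sim\mathbb P_{Y\mid X=x_i}$,*
$$\mathbb E\sup_t\Big|\sum_iw_i\{\psi_t(Y_i)-h_t(x_i)\}\Big|^2\le C_M^2\sum_iw_i^2.$$

**(K)** *For some $q>1$, $\lambda_j\asymp j^{-q}$, and $\sup_j\mathbb E\phi_j(X)^8<\infty$.*

### 2.4 Prediction Error Bounds

**Theorem 2.1.** *Assume (M), (R1), (R2) and (K). Let $N\ge n$, $s\asymp n^{1/(qr)}$ and $n^{-c_0q}\le\xi\lesssim s^{-q}$, where $c_0<3/4$ is fixed. Then*
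$$\sup_{\alpha,\eta\in[0,1]}\mathbb E[\mathfrak R(\widehat m_{\alpha,\eta})\mid\mathscr X]=O_p\big(n^{-(qr-1)/(qr)}+\varepsilon_{\rm opt}\big).$$
*If $\sup_j\|\phi_j\|_\infty<\infty$, any $c_0<1$ is allowed.*

An admissible ridge exists when $qr>4/3$, or when $qr>1$ for bounded eigenfunctions. For $qr>2$, the range includes SKK's choice $\xi\asymp s^{-(3q-1)/2}$, at which their hybrid bound diverges. Unlike their endpoint result, the theorem needs a lower bound on $\xi$.

## 3 Hybrid Gains

**Worst-case risk.** From now on, let $\mathcal Y=\ell^2$ and $\varepsilon_{\rm opt}=0$. Every estimator above then has the form $\widehat m(x)=\sum_iw_i(x)Y_i$, with $\mathscr X$-measurable unit-sum weights. Fix $\varrho,\sigma>0$, and put $a_j=\varrho^2\lambda_j^r$ and $\nu=\sigma^2/n$. Let $\mathcal P$ contain the conditional laws with
$$m_\oplus=\theta_0+\sum_j\theta_j\phi_j,\qquad\sup_{\|u\|=1}\sum_j\frac{\langle u,\theta_j\rangle^2}{a_j}\le1,\qquad\mathbb E[\|Y-m_\oplus(X)\|^2\mid X]\le\sigma^2.$$
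The middle condition is exactly (R1) with $B_r=2\varrho$.

**Proposition 3.1.** *Put $\beta_j=\sum_iw_i\phi_j(X_i)-\phi_j$. Then*
$$\mathcal W(\widehat m):=\sup_{\mathcal P}\mathbb E[\mathfrak R(\widehat m)\mid\mathscr X]=\sum_ja_j\|\beta_j\|_2^2+\sigma^2\sum_i\|w_i\|_2^2.\tag{2}$$
*One law in $\mathcal P$ attains the supremum for all weights and sample sizes.*

The comparisons below therefore also hold for actual risks under that fixed law. Define the gain
$$\mathcal G(\widehat m)=1-\mathcal W(\widehat m)/\mathcal W(\widehat m^{\mathrm L}).$$
Exact constants require a more specific kernel.

**(K\*)** *$\lambda_j=j^{-q}$, $\sup_j\|\phi_j\|_\infty<\infty$, and $\mathbb E[\phi_j^2\phi_k^2]=1$ whenever $|j-k|\ge2$.*

This holds for the Fourier kernel in SKK's Example B.1 and for its Walsh analogue. For fixed $c_0<1$ and $c_1>0$, take
$$qr>2,\qquad a_s/\nu\to b\in(0,\infty),\qquad n^{-c_0q}\le\xi\le n^{-c_1}\lambda_s.\tag{3}$$
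Put $C_b=1+b/(qr-1)$ and
$$\Omega=\int_0^1\!\!\int_1^\infty\frac{x^q}{y^q-x^q}\Big\{2-b\,\frac{x^q(x^{-qr}-y^{-qr})}{y^q-x^q}\Big\}\,dy\,dx.$$

**Theorem 3.1 (Pooling and prediction mixing).** *Under (K\*) and (3), both endpoints have worst-case risk $\{C_b+o_p(1)\}\nu s$. If also $\limsup n/N<1$, then for fixed $\eta\in(0,1)$,*
$$\mathcal G(\widehat m^{\mathrm N})=-\frac{\Omega+o_p(1)}{C_b}\Big(1-\frac nN\Big)\frac sn,$$
$$\mathcal G(\widehat m_{1,\eta})=\frac{2(1+b)\eta(1-\eta)+o_p(1)}{q^2C_b}\Big(1-\frac nN\Big)\frac{s\log s}{n}.$$
*Moreover, $\Omega\ge(1-br/2)\{1-(\pi/q)\cot(\pi/q)\}$.*

The leading endpoint risk is proportional to $b^{-1/(qr)}C_b$, which is minimized at $b=1$. We call this the optimal rank. There $\Omega>0$, so pooling is harmful, while PH improves on both endpoints.

**Representation mixing.** The governing parameter is
$$\tau_\alpha=\alpha(1-\alpha)\,\frac{\lambda_s}{\xi}\,\frac{s^2}{q^2}\Big(\frac1n-\frac1N\Big).$$

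**Theorem 3.2 (Gains of RH and TH).** *Assume (K\*), (3) and $N-n\ge s$. There are constants $c,\tau_0,\eta_0\in(0,1)$, depending only on $q,r,b$ and the eigenfunction bound, for which the following hold.*

*(i) If $\tau_\alpha\to\infty$ and $\tau_\alpha=o(s)$, then for fixed $\eta\in(0,1]$,*
$$\mathcal G(\widehat m_{\alpha,\eta})=\frac{2b\eta+o_p(1)}{C_b}\,\frac{\tau_\alpha}{s}\log\frac{s}{\tau_\alpha}.$$

*(ii) With probability tending to one, $\mathcal G(\widehat m^\alpha)\ge c$ whenever $\tau_\alpha=\tau_0s$, and $\mathcal G(\widehat m_{\alpha,\eta_0})\ge c$ whenever $\tau_\alpha\ge\tau_0s$.*

*(iii) If $b\le1$ and $\tau_{1/2}/s\to\infty$, then $\inf_\alpha\mathcal G(\widehat m^\alpha)\le-c$ with probability tending to one.*

These regimes occur even when $N-n=s$. In that case $\tau_{1/2}/s\to\infty$ means $\xi=o\{n^{-q}(n/s)^{q-2}\}$, which is compatible with (3) because $q>2$. At $b=1$, part (ii) beats both endpoints at every rank allowed by (3), however large their unlabeled pool.

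**Theorem 3.3 (Necessary unlabeled sample size).** *Under (K\*) and (3), if $N-n=o(s/\log^2n)$, then*
$$\sup_{\alpha,\eta\in[0,1]}|\mathcal G(\widehat m_{\alpha,\eta})|=o_p(1).$$

**Why does concatenation help?** The two eigenspaces are close, so their differences are short vectors pointing beyond the cutoff. A small ridge fits these directions with partial shrinkage. When $1\ll\tau_\alpha\ll s$, they contribute about $\tau_\alpha\log(s/\tau_\alpha)$ degrees of freedom. The bias falls in proportion to this number, while the variance grows by only $O_p(\nu\tau_\alpha)$.

## 4 Discussion

In the small-ridge regime, the hybrids use unlabeled covariates to soften the spectral cutoff. This explains why so few are needed. It also limits the claim: the gain is relative to the truncated endpoints, and is not an information-theoretic advantage over supervised learning. For $r=1$, untruncated labeled-only ridge with $\xi=\nu/\varrho^2$ is the ordinary kriging predictor, and minimizes (2) over all unit-sum weights.

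Section 3 is restricted to Hilbert responses and (K\*). We do not identify the best constant in Theorem 3.2(ii) or close the logarithmic gap in Theorem 3.3. The separately validated tuning in SKK's experiments is also outside our results.

# Supplementary Materials

## Overview

Section A expands the eigenspaces and fitted errors, then studies the random matrix describing the directions added by RH. Section B proves the main-text results.

We use one external concentration result (Oliveira, 2010; Minsker, 2017). If $v_1,\dots,v_n$ are i.i.d. in a separable Hilbert space, $\|\mathbb E\,v_1\otimes v_1\|_{\rm op}\le1$, and $\|v_1\|^2\le R$ with $1\le R\le n/\log n$, then
$$\Big\|\frac1n\sum_iv_i\otimes v_i-\mathbb E\,v_1\otimes v_1\Big\|_{\rm op}=O_p\Big(\sqrt{R\log n/n}\Big).\tag{4}$$

## A Technical Results

### A.1 Notation and conventions

Assume (K\*) and (3), and condition on $L$. Multiply the kernel and $\xi$ by $(s+\frac12)^q$. The fits are unchanged, and now $\lambda_s>1>\lambda_{s+1}$. Measure risks in units of $\nu$, and put
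$$\Lambda=\operatorname{diag}(\lambda_j),\qquad A=\operatorname{diag}(a_j/\nu)=b_n\Lambda^r,\qquad b_n\to b.$$
Block subscripts $1$ and $2$ refer to indices $j\le s$ and $k>s$. We write $\|\cdot\|_1$ for the trace norm and $\circ$ for the entrywise product. Set
$$\delta=\frac{s\log s}{\sqrt n},\qquad\delta'=\delta+\xi,\qquad f=\frac1n-\frac1N,\qquad\omega_{kj}=\frac{\lambda_k}{\lambda_j-\lambda_k}.$$
Both $\delta$ and $\delta'$ vanish polynomially, so $\delta^2\delta'=o(s^2/n)$.

For $s/2\le j\le s<k\le2s$, we have $\omega_{kj}=\frac{s}{q(k-j)}\{1+O(\frac{k-j}s)\}$, and $\lambda_j,\lambda_k=1+O(\frac{k-j}s)$. Elsewhere $\omega_{kj}\lesssim\lambda_k/\lambda_j$. Hence
$$\omega_{kj}^2\le\lambda_j\omega_{kj}^2\lesssim\begin{cases}s^2/(k-j)^2,&k\le2s,\\ \lambda_k^2,&k>2s,\end{cases}\tag{5}$$
and, for $p,p'\in[0,1]$ and $0\le l\le s$,
$$\sum_{j\le s-l}\sum_{k>s}\lambda_j^p\lambda_k^{p'}\omega_{kj}^2=\frac{s^2}{q^2}\Big\{\log\frac s{l+1}+O(1)\Big\}.\tag{6}$$

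Let $\bar\phi^\bullet$ and $I+\widetilde G^\bullet$ be the empirical mean and second-moment matrix of $\phi=(\phi_j)_{j\ge1}$. Put $G^\bullet=\widetilde G^\bullet-\bar\phi^\bullet\bar\phi^{\bullet\top}$, and abbreviate $G=G^{\mathrm L}$ and $\bar\phi=\bar\phi^{\mathrm L}$. Define $M=\operatorname{diag}(\mu_j)$ by
$$\mu_j=\frac{\lambda_j}{\lambda_j-1}\quad(j\le s),\qquad\mu_k=\frac{\lambda_k^r}{1-\lambda_k}\quad(k>s).$$
Write $\|F\|_\mu^2=\sum_{k,j}\mu_k\mu_jF_{kj}^2$ for a matrix or block. Since $\operatorname{tr}M\lesssim s\log s$, second moments give
$$\begin{aligned}\|\widetilde G^\bullet\|_\mu&=O_p(\delta),&\|\widetilde G^{\mathrm N}-\widetilde G^{\mathrm L}\|_\mu&=O_p(\sqrt f\,s\log s),\\ \|M^{1/2}\bar\phi^\bullet\|^2&=O_p(s\log s/n),&\|M^{1/2}(\bar\phi^{\mathrm N}-\bar\phi^{\mathrm L})\|^2&=O_p(fs\log s).\end{aligned}\tag{7}$$

Formula (2) is the mean squared error for scalar data $\theta^\top\phi(X_i)+\varepsilon_i$, where in our units $\theta\sim N(0,A)$ and $\varepsilon_i\sim N(0,n)$ are independent. Let $\mathsf E$ average over these auxiliary variables only. The labeled covariance between $\phi$ and the data is $(I+G)\theta+z$, where $z$ is independent of $\theta$ and has covariance $I+G$. A fit with coefficient error $e=\widehat\theta-\theta$ has prediction error $\bar\varepsilon+(\phi-\bar\phi)^\top e$, so
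$$\mathcal W=1+\mathsf E\|e\|^2+\mathsf E(\bar\phi^\top e)^2.\tag{8}$$
We identify a vector linear in $(\theta,\varepsilon)$ with its operator on the standardized Gaussian variables. Thus $\mathsf E\|e\|^2=\|e\|_{\rm HS}^2$ and $|\mathsf E\langle e,e'\rangle|\le\|e\|_{\rm op}\|e'\|_1$.

### A.2 Empirical eigenspaces

We use Stewart's (1973) graph equation, with relative-gap weights in the spirit of Jirak and Wahl (2020) and SKK. Put $\|Z\|_*=\|\Lambda_2^{-1/2}Z\Lambda_1^{1/2}\|_{\rm HS}$.

**Lemma A.1.** *With probability tending to one, exactly $s$ eigenvalues of $\widehat{\mathcal T}^\bullet$ exceed $1$, and its spectrum is at distance at least $c/s$ from $1$. The range of $\widehat\Pi^\bullet$ consists of the functions with $L^2$ coefficients $(u,Z^\bullet u)$, $u\in\mathbb R^s$, where*
$$\|Z^\bullet\|_*=O_p(\delta),\qquad\|Z^\bullet-\omega\circ\widetilde G_{21}^\bullet\|_*=O_p(\delta^2).$$
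*Moreover, $D=Z^{\mathrm N}-Z^{\mathrm L}$ satisfies*
$$\|D-\omega\circ(\widetilde G^{\mathrm N}-\widetilde G^{\mathrm L})_{21}\|_*=O_p(\delta\sqrt f\,s\log s).\tag{9}$$

*Proof.* Suppress the superscript. On $L^2$ coefficients, $\widehat{\mathcal T}$ acts as $\Lambda(I+G)$. Write $Z=\omega\circ F$ and $Z'=\Lambda_2^{-1}Z\Lambda_1=(1+\omega)\circ F$. The graph of $Z$ is invariant exactly when
$$F=G_{21}+G_{22}Z-Z'G_{11}-Z'G_{12}Z.\tag{10}$$
Since $\omega_{kj}\le\mu_k$ and $1+\omega_{kj}\le\mu_j$, each of
$$\|M_2^{-1/2}ZM_1^{1/2}\|_{\rm HS},\qquad\|M_2^{1/2}Z'M_1^{-1/2}\|_{\rm HS},\qquad\|Z\|_*$$
is at most $\|F\|_\mu$. The last three terms of (10) therefore have total norm at most $\|G\|_\mu(2\|F\|_\mu+\|F\|_\mu^2)$.

If $\|G\|_\mu\le t\le1/10$, multilinearity shows that (10) is a contraction on $\{\|F\|_\mu\le2t\}$. Its solution satisfies $\|F-G_{21}\|_\mu\lesssim t^2$. Subtracting the equations for the two samples gives
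$$\|F^{\mathrm N}-F^{\mathrm L}-(G^{\mathrm N}-G^{\mathrm L})_{21}\|_\mu\lesssim t\|G^{\mathrm N}-G^{\mathrm L}\|_\mu.$$
Together with (7), these prove the three norm bounds.

It remains to identify the graph. In an orthonormal basis of $\mathcal H$,
$$\widehat{\mathcal T}-I=|\Lambda-I|^{1/2}\{\operatorname{sgn}(\Lambda-I)+E\}|\Lambda-I|^{1/2},\qquad\|E\|_{\rm op}\le t.$$
The inverse has norm $O(s)$, and the quadratic form is negative on block 2. For $h$ in the graph, $y=|\Lambda-I|^{1/2}h$ satisfies $\|y_2\|\le2t\|y_1\|$, because $\omega_{kj}\le\lambda_k/(1-\lambda_k)$. The form is thus positive on this $s$-dimensional invariant subspace, which must be the leading one. ∎

### A.3 Risk expansions

The *graph fit* $(Z,\Xi)$ is ridge regression over coefficients $(u,Zu)$, with a free intercept and penalty $u^\top Pu$, where
$$P=\xi\Lambda_1^{-1/2}(I+\Xi)\Lambda_1^{-1/2}.$$
The endpoints are the graph fits $(Z^\bullet,\Xi^\bullet)$, with $\Xi^\bullet=K^{\bullet\top}K^\bullet$ and $K^\bullet=\Lambda_2^{-1/2}Z^\bullet\Lambda_1^{1/2}$. Let $e^0$ be the error of the graph fit $(0,0)$.

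**Lemma A.2.** *Suppose $\|Z\|_*=O_p(\delta)$, $\Xi\succeq0$ and $\|\Xi\|_1=O_p(\delta^2)$. The error $e$ of the graph fit satisfies*
$$\mathsf E\|e\|^2-\mathsf E\|e^0\|^2=\sum_{j\le s<k}\{(A_{jj}-A_{kk})Z_{kj}^2-2G_{kj}Z_{kj}\}+O_p(\delta^2\delta'),\tag{11}$$
$$\big\|e-e^0-\big(Z^\top(\theta_2+z_2),\,Z(\theta_1+z_1)\big)\big\|_{\rm HS}=O_p(\delta\delta'),\tag{12}$$
$$\|(I\wedge\Lambda^r)^{-1/2}e\|_{\rm op}=O_p(1).\tag{13}$$
*Also $\mathsf E\|e^0\|^2=s+\operatorname{tr}A_2+o_p(s)$. The bounds are uniform over families satisfying the hypotheses uniformly.*

*Proof.* We argue pathwise on events where the assumed orders and (7) hold with a fixed constant. Put
$$J=\binom IZ,\quad C=J^\top(I+G)J,\quad R=(C+P)^{-1},\quad Q=G_{12}+Z^\top(I+G_{22}).$$
The normal equations give
$$e_1=R\{-(P+QZ)\theta_1+Q\theta_2+J^\top z\},\qquad e_2=Z(\theta_1+e_1)-\theta_2.\tag{14}$$
The matrices $G_{11}$, $G_{12}\Lambda_2^{r/2}$, $\Lambda_2^{r/2}G_{22}\Lambda_2^{r/2}$ and $\Lambda_2^{-r/2}Z\Lambda_1^{1/2}$ have Hilbert–Schmidt norm $O(\delta)$. With subscript $0$ denoting the fit $(0,0)$, it follows that
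$$\|R-I\|_{\rm op}=O(\delta'),\qquad\|C-C_0\|_1+\|R-R_0\|_1=O(\delta^2),$$
$$\operatorname{tr}(C-C_0)=2\langle G_{21},Z\rangle+\|Z\|_{\rm HS}^2+O(\delta^3).$$
We evaluate the three independent sources in (14), each up to $O(\delta^2\delta')$.

*The source $\theta_1$.* The operator $R(P+QZ)A_1^{1/2}$ differs by $O(\delta^2)$ in trace norm from $R_0P_0A_1^{1/2}$, whose operator norm is $O(\xi)$. The contribution to block 1 is therefore unchanged, and block 2 contributes $\|ZA_1^{1/2}\|_{\rm HS}^2$.

*The source $\theta_2$.* The operator $RQA_2^{1/2}$ equals $(G_{12}+Z^\top)A_2^{1/2}$ up to $O(\delta\delta')$ in Hilbert–Schmidt norm. The contribution is
$$\|(G_{12}+Z^\top)A_2^{1/2}\|_{\rm HS}^2-2\operatorname{tr}\{(G_{12}+Z^\top)A_2Z\}+\operatorname{tr}A_2.$$
This equals its value at $Z=0$ minus $\|A_2^{1/2}Z\|_{\rm HS}^2$.

*The noise.* Its contribution is $\operatorname{tr}\{(I+Z^\top Z)(R-RPR)\}$. By the resolvent identity, the change is $\|Z\|_{\rm HS}^2-\operatorname{tr}(C-C_0)$, which is $-2\langle G_{21},Z\rangle$ to the stated order.

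Summing proves (11). The same estimates give $\|e_1-e_1^0-Z^\top(\theta_2+z_2)\|_{\rm HS}=O(\delta\delta')$ and $\|e_1-z_1\|_{\rm op}=O(\delta')$. Substitution in (14) proves the remaining claims. ∎

For $0<\alpha<1$, define
$$B=\sqrt{\frac{\alpha(1-\alpha)}\xi}\;D\Lambda_1^{1/2}\{I+\alpha\Xi^{\mathrm L}+(1-\alpha)\Xi^{\mathrm N}\}^{-1/2}.$$
Let $g(x)=x/(1+x)$ and $H=g(BB^\top)$, and put
$$\Psi_\eta(H)=-2\eta\operatorname{tr}(A_2H)+\eta^2\operatorname{tr}\{(I+A_2)H^2\}.$$

**Lemma A.3.** *Uniformly over $\alpha\in(0,1)$ and $\eta\in[0,1]$,*
$$\mathcal W(\widehat m_{\alpha,\eta})-\mathcal W(\widehat m^{\mathrm L})=\Psi_\eta(H)+o_p(1)(1+\operatorname{tr}H).$$

*Proof.* **1. Change of variables.** Write the coefficients of $h^\bullet$ in (1) as $(u^\bullet,Z^\bullet u^\bullet)$. Let $P_{\mathrm L}$ and $P_{\mathrm N}$ be the endpoint penalty matrices divided by $1-\alpha$ and $\alpha$. Put
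$$u=u^{\mathrm L}+u^{\mathrm N},\qquad\Theta=(P_{\mathrm L}+P_{\mathrm N})^{-1}P_{\mathrm L},\qquad u'=u^{\mathrm N}-\Theta u.$$
The penalty becomes
$$u^\top(P_{\mathrm L}^{-1}+P_{\mathrm N}^{-1})^{-1}u+u'^\top(P_{\mathrm L}+P_{\mathrm N})u'.$$
The coefficients become $(u,Zu+Du')$, with $Z=Z^{\mathrm L}+D\Theta$.

The operator $\Lambda_1^{-1/2}\Theta\Lambda_1^{1/2}$ is bounded. The first penalty is a graph penalty with
$$(I+\Xi)^{-1}=(1-\alpha)(I+\Xi^{\mathrm L})^{-1}+\alpha(I+\Xi^{\mathrm N})^{-1}.$$
Thus $(Z,\Xi)$ satisfies Lemma A.2 uniformly in $\alpha$. Let $e$ be its error, with $J,R,Q$ as before.

Put $V=B(I+B^\top B)^{-1/2}$, so that $H=VV^\top$. A linear change of $u'$ turns $Du'$ into $Vv$, with penalty $v^\top(I-V^\top V)v$. Eliminating $u$ gives
$$e^{\rm RH}=e+\Big\{\binom0V-JRQV\Big\}\widehat v,\tag{15}$$
$$\widehat v=\{I+V^\top G_{22}V-V^\top Q^\top RQV\}^{-1}V^\top\{z-(I+G)e\}_2.$$

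**2. Design control.** Put $\widetilde M=I\wedge(\Lambda/\xi)^r$. Its trace is $O(n^{c_0})$, and $\widetilde M\succeq I\wedge\Lambda^r$. By (4) and a second-moment bound,
$$\|\widetilde M^{1/2}G\widetilde M^{1/2}\|_{\rm op}+\|\widetilde M^{1/2}\bar\phi\|=o_p(1).$$
Consequently $\|Q\widetilde M_2^{1/2}\|_{\rm op}=o_p(1)$. We also have
$$\widetilde M_2^{-1}\preceq I+\xi\Lambda_2^{-1},\qquad\xi\|\Lambda_2^{-1/2}B\|_{\rm HS}^2\le\|D\|_*^2.$$
With $d_H=1+\operatorname{tr}H$, the operator $\widetilde M_2^{-1/2}V$ therefore has operator norm $O_p(1)$ and Hilbert–Schmidt norm $O_p(\sqrt{d_H})$. The same holds for $V^\top(\theta_2+z_2)$.

**3. Expansion.** The inverse in $\widehat v$ is $I+o_p(1)$. By (12) and (13), each of
$$JRQV,\qquad V^\top(e_2+\theta_2),\qquad V^\top(Ge)_2$$
has operator norm $o_p(1)$ and Hilbert–Schmidt norm $o_p(\sqrt{d_H})$. Applying $\|ST\|_1\le\|S\|_{\rm HS}\|T\|_{\rm HS}$ in (15) gives
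$$e^{\rm RH}=e+e'+e'',\qquad e'=\big(0,H(\theta_2+z_2)\big),$$
where $\|e'\|_1=O_p(d_H)$ and $\|e''\|_1=o_p(d_H)$. All three terms have operator norm $O_p(1)$.

The TH error is $\bar e+\eta e'+\eta e''$, where $\bar e=(1-\eta)e^{\mathrm L}+\eta e$. Lemma A.2 gives
$$\mathsf E\|\bar e\|^2=\mathsf E\|e^{\mathrm L}\|^2+O_p(\delta^2),\qquad\|\bar e_2+\theta_2\|_{\rm op}=o_p(1).$$
Up to $o_p(d_H)$, the terms involving $e''$ vanish, and
$$\mathsf E\langle\bar e,e'\rangle=-\operatorname{tr}(A_2H),\qquad\mathsf E\|e'\|^2=\operatorname{tr}\{(I+A_2)H^2\}.$$
Finally, (13) and (15) show that $\widetilde M^{-1/2}$ times the TH error has operator norm $O_p(1)$. The last term of (8) is thus $o_p(1)$. ∎

### A.4 The added directions

Suppose $N-n\ge s$. Put $p_i=f^{-1/2}(N^{-1}-n^{-1}\mathbf 1\{i\in L\})$, so that $\sum_ip_i^2=1$ and $\sum_ip_i^4\le1/s$. Define
$$\gamma_{kj}=\frac qs\,\omega_{kj}\lambda_j^{1/2},\qquad U(x)_{kj}=\gamma_{kj}\phi_k(x)\phi_j(x),$$
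$$\Gamma=\sum_ip_iU(X_i),\qquad H_\tau=g(\tau\Gamma\Gamma^\top).$$
By (9), $\|B/\sqrt{\tau_\alpha}-\Gamma\|_{\rm HS}=O_p\{(\delta+s^{-1})\log s\}$. By (6), $\|\Gamma\|_{\rm HS}^2=O_p(\log s)$. The resolvent identity now gives, uniformly in $\alpha$,
$$\|H-H_{\tau_\alpha}\|_1\le\|BB^\top-\tau_\alpha\Gamma\Gamma^\top\|_1=o_p(\tau_\alpha).\tag{16}$$

**Lemma A.4.** *For $1\le\tau\le s$ and $p\in\{0,r\}$,*
$$\big|\mathbb E\operatorname{tr}(\Lambda_2^pH_\tau)-\tau\log(s/\tau)\big|\le C\tau,\qquad\mathbb E\operatorname{tr}H_\tau^2\le C\tau.$$
*Each of these traces has variance $O(\tau\log^2s)$.*

*Proof.* Delete the last $l=\lceil\tau\rceil$ columns of $\Gamma$ and $U$, obtaining $\Gamma'$ and $U'$. By interlacing, this changes $\operatorname{tr}H_\tau$ and $\operatorname{tr}H_\tau^2$ by at most $l$. By (K\*) and (6),
$$\mathbb E\|\Gamma'\|_{\rm HS}^2=\log(s/\tau)+O(1).$$
Expand the fourth moment, bounding the crossing pairing by $\operatorname{tr}S^2\le\|S\|_{\rm HS}^2$. This gives
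$$\mathbb E\operatorname{tr}(\Gamma'\Gamma'^\top)^2\le\operatorname{tr}(\mathbb EU'^\top U')^2+2\operatorname{tr}(\mathbb EU'U'^\top)^2+s^{-1}\mathbb E\|U'\|_{\rm HS}^4.$$
Boundedness and orthonormality of the eigenfunctions give
$$\mathbb EU'^\top U'\preceq C\operatorname{diag}_j\Big(\sum_k\gamma_{kj}^2\Big),\qquad\mathbb EU'U'^\top\preceq C\operatorname{diag}_k\Big(\sum_{j\le s-l}\gamma_{kj}^2\Big).$$
By (5), the column sums are $O\{(s+1-j)^{-1}\}$. The row sums are $O\{(k-s+l)^{-1}\}$ for $k\le2s$ and $O(\lambda_k^2/s)$ otherwise. The fourth moment is therefore
$$O\{l^{-1}+s^{-1}\log^2(es/l)\}=O(1/\tau).$$
The inequalities $x-x^2\le g(x)\le x$ prove the expectation bounds for $p=0$ and for $H_\tau^2$. For $p=r$, use $H_\tau\preceq\tau\Gamma\Gamma^\top$ and $\sum(1-\lambda_k^r)\gamma_{kj}^2=O(1)$, which follows from (6).

For the variances, expand $\omega_{kj}=\sum_{i\ge1}(\lambda_k/\lambda_j)^i$ into rank-one matrices:
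$$\|\gamma\|_1\le\frac qs\sum_{i\ge1}\Big(\sum_k\lambda_k^{2i}\Big)^{1/2}\Big(\sum_j\lambda_j^{1-2i}\Big)^{1/2}\lesssim\log s.$$
Indeed, the $i$th summand is $O(s/i)$, and successive summands decrease by a factor at most $1-c/s$. Replacing $X_i$ thus changes $\sqrt\tau\,\Gamma$ by $O(\sqrt\tau|p_i|\log s)$ in trace norm. The map $S\mapsto g(SS^\top)$ is 1-Lipschitz in that norm, by the resolvent identity and $\|(I+SS^\top)^{-1}S\|_{\rm op}\le1/2$. The Efron–Stein inequality completes the proof. ∎

## B Proofs of the Main-Text Results

The first two proofs use the original units.

**Proof of Proposition 3.1.** The squared bias at $x$ is
$$\sup_{\|u\|=1}\Big(\sum_j\langle u,\theta_j\rangle\beta_j(x)\Big)^2\le\sum_ja_j\beta_j(x)^2,$$
and the variance is at most $\sigma^2\sum_iw_i(x)^2$. Both bounds are equalities when the vectors $\theta_j/\sqrt{a_j}$ are orthonormal and the conditional variance is $\sigma^2$. ∎

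**Proof of Theorem 2.1.** **1. Reduction to (2).** We follow SKK's contrast argument. Put
$$\Delta(x)=\sup_t\Big|\sum_iw_i^\alpha(x)\psi_t(Y_i)-h_t(x)\Big|.$$
In a Hadamard space, the excess Fréchet function at $y$ is at least $d^2(y,m_\oplus)$ (Sturm, 2003). Approximate optimality therefore gives
$$d^2(\widehat m^\alpha,m_\oplus)\le\Delta\,d(\widehat m^\alpha,m_\oplus)+\varepsilon_{\rm opt},$$
so the left side is at most $\Delta^2+2\varepsilon_{\rm opt}$.

The expansions in (R1) hold simultaneously for all $t$ outside one null set (SKK, Lemma C.1). By Cauchy–Schwarz and (R2), $\mathbb E[\|\Delta\|_2^2\mid\mathscr X]$ is at most twice the right side of (2), with $\varrho=B_r$ and $\sigma=C_M$. Convexity of squared distance along geodesics reduces TH to RH. It remains to bound (2) uniformly in $\alpha$.

**2. A lower isometry.** Put
$$v(x)=\big(1,\ (\{\lambda_j/(\lambda_j+\xi)\}^{1/2}\phi_j(x))_{j\ge1}\big).$$
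By (K) and Minkowski's inequality, $\mathbb E\|v\|^8\lesssim n^{4c_0}$. Setting $v$ to zero where $\|v\|^2>R=n/\log^2n$ changes its second-moment operator by $O(n^{4c_0}/R^3)=o(1)$. For bounded eigenfunctions and $c_0<1$, this truncation is eventually vacuous.

Apply (4) to the truncated vectors. Truncation only decreases the empirical second moment. With probability tending to one, we therefore have
$$\|c+h\|_2^2\le2\|c+h\|_n^2+\xi\|h\|_{\mathcal H}^2\qquad(c\in\mathbb R,\ h\in\mathcal H).\tag{17}$$

**3. Variance and bias.** The braces in (1) dominate $\|h^{\mathrm L}+h^{\mathrm N}\|_{\mathcal H}^2$. The normal equations and (17) show that the fit $\widehat y$ to any data $y$ satisfies
$$\|\widehat y\|_2^2\le2\langle\widehat y,y\rangle_n\le2\|y\|_n^2.$$
The hat matrix has trace at most $2s+1$, so $\sum_i\|w_i^\alpha\|_2^2\le2(2s+1)/n$. Also,
$$\sum_{j>s}a_j\|\beta_j\|_2^2\le\sum_{j>s}a_j(2+4\|\phi_j\|_n^2)=O_p(s^{1-qr}).$$

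For $j\le s$, choose the sample $\bullet$ whose weight in (1) is at least $1/2$. Let $\rho_j$ be $(I-\widehat\Pi^\bullet)\phi_j$, centered over that sample. Comparing (1) with the candidate $\phi_j-\rho_j$ and using (17) gives
$$\|\beta_j\|_2^2\le2\|\rho_j\|_n^2+6\xi/\lambda_j.$$
The average of $\sum_{j\le s}\lambda_j\rho_j^2$ over sample $\bullet$ is at most $\operatorname{tr}\{(I-\widehat\Pi^\bullet)\widehat{\mathcal T}^\bullet\}$. By optimality of the leading eigenspace, its expectation is at most $\sum_{k>s}\lambda_k$. Since $L$ is uniform, the labeled average has the same expectation. Hence
$$\sum_{j\le s}a_j\|\beta_j\|_2^2=O_p\{\lambda_s^{r-1}(s\lambda_s+s\xi)\}=O_p(s^{1-qr}).$$
Only two choices of $\bullet$ occur, so the bound is uniform in $\alpha$. Finally, $s^{1-qr}\asymp s/n\asymp n^{-(qr-1)/(qr)}$. ∎

The remaining proofs use the conventions of Section A.

**Proof of Theorem 3.1.** By (7) and (13), the last term in (8) is $O_p(s\log s/n)=o_p(s^2/n)$ for the endpoints and PH. Lemma A.2 and $\operatorname{tr}A_2\sim bs/(qr-1)$ give the leading endpoint risk.

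By Lemma A.1, we may replace $Z^\bullet$ by $\omega\circ\widetilde G_{21}^\bullet$ and $G$ by $\widetilde G^{\mathrm L}$ in (11). Up to $o_p(s^2/n)$,
$$\mathsf E\|e^\bullet\|^2-\mathsf E\|e^0\|^2=\sum_{j\le s<k}\big\{(A_{jj}-A_{kk})\omega_{kj}^2(\widetilde G_{kj}^\bullet)^2-2\omega_{kj}\widetilde G_{kj}^{\mathrm L}\widetilde G_{kj}^\bullet\big\}.\tag{18}$$
To the same order, (12) gives
$$\mathsf E\|e^{\mathrm N}-e^{\mathrm L}\|^2=\sum_{j\le s<k}(A_{jj}+A_{kk}+2)\,\omega_{kj}^2(\widetilde G_{kj}^{\mathrm N}-\widetilde G_{kj}^{\mathrm L})^2.\tag{19}$$

For nonnegative $c_{kj}$, the sum $\sum c_{kj}\widetilde G_{kj}^\bullet\widetilde G_{kj}^{\bullet'}$ is a weighted V-statistic. Its kernel is the degenerate function $\sum c_{kj}\chi_k\chi_j$, where $\chi_j(x,x')=\phi_j(x)\phi_j(x')$. The $\chi_j$ are bounded and orthonormal. Separating the diagonal, its standard deviation is at most
$$\frac Cn\Big\{\sum_k\Big(\sum_jc_{kj}^2\Big)^{1/2}+n^{-1/2}\sum_{k,j}c_{kj}\Big\}.\tag{20}$$
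Its mean is $\sum c_{kj}\mathbb E[\phi_j^2\phi_k^2]$ divided by the larger of the two sample sizes.

Concavity gives $(\lambda_j^r-\lambda_k^r)\omega_{kj}\le r\lambda_k^r$. The coefficients in (18) are thus $O(\omega_{kj})$, and (5) makes (20) $O(s^{3/2}/n)$. The exceptional pair $(k,j)=(s+1,s)$ contributes $O(s/n)$ to the mean. The remaining terms form a Riemann sum, whose corner and tail are controlled by (5). Hence (18) equals $-\Omega s^2/n$ for $\bullet=\mathrm L$ and $-\Omega s^2/N$ for $\bullet=\mathrm N$, up to $o_p(s^2/n)$. Subtraction proves the pooling formula.

For (19), the bound (20) is $O(s^2/n)$. By (6), the mean is $\{2(1+b)q^{-2}+o(1)\}fs^2\log s$. The PH formula follows from
$$\|(1-\eta)e^{\mathrm L}+\eta e^{\mathrm N}\|^2=(1-\eta)\|e^{\mathrm L}\|^2+\eta\|e^{\mathrm N}\|^2-\eta(1-\eta)\|e^{\mathrm N}-e^{\mathrm L}\|^2.$$

The same concavity bound shows that the braces defining $\Omega$ are at least $2-br$. Substituting $u=x/y$ and expanding a geometric series gives
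$$\int_0^1\!\!\int_1^\infty\frac{x^q\,dy\,dx}{y^q-x^q}=\sum_{i\ge1}\frac1{i^2q^2-1}=\frac12\Big(1-\frac\pi q\cot\frac\pi q\Big).\qquad∎$$

**Proof of Theorem 3.2.** Recall that $\mathcal W(\widehat m^{\mathrm L})=\{C_b+o_p(1)\}s$ and $\operatorname{rank}H\le s$.

*(i)* Write $\tau=\tau_\alpha$. Here $\sqrt\tau\log s=o\{\tau\log(s/\tau)\}$. Lemma A.4 and (16) show that $\operatorname{tr}H$ and $\operatorname{tr}(\Lambda_2^rH)$ both equal $\{1+o_p(1)\}\tau\log(s/\tau)$, while $\operatorname{tr}H^2=O_p(\tau)$. Apply Lemma A.3.

*(ii)* With $C$ from Lemma A.4, choose $\tau_0$ so small that $\ell=\log(1/\tau_0)-C$ satisfies
$$\ell\ge2,\qquad2b\ell-(1+b)C\ge2.$$
At $\tau=\tau_0s$, the traces in that lemma fluctuate by $o_p(s)$. Thus $\Psi_1(H)\le-\tau_0s$ with probability tending to one, and Lemma A.3 proves the RH claim.

For $\tau_\alpha\ge\tau_0s$, we have $H\succeq g(\tau_0s\,BB^\top/\tau_\alpha)$. By (16), the right side is within $o_p(s)$ of $H_{\tau_0s}$ in trace norm, uniformly in $\alpha$. Hence, with probability tending to one, $\operatorname{tr}(A_2H)\ge b\tau_0s$ for all such $\alpha$, and
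$$\Psi_\eta(H)\le s\{-2\eta b\tau_0+(2+b)\eta^2\}.$$
Take $\eta_0=b\tau_0/(2+b)$ and apply Lemma A.3.

*(iii)* We use the identity
$$\Psi_1(H)=\operatorname{tr}\{(I-A_2)(2H-H^2)\}-2\operatorname{tr}(H-H^2).$$
For $\tau\ge\tau_0s$, we have $2H_\tau-H_\tau^2\succeq H_{\tau_0s}$. With probability tending to one, the last operator has trace at least $\tau_0s$. Its diagonal entries are at most one, so the indices $k>s+\tau_0s/2$ carry trace at least $\tau_0s/2$. On these indices, $1-\lambda_k^r$ is bounded away from zero. Since $b\le1$, the first term of $\Psi_1(H_\tau)$ is at least $c's$, where $c'>0$ does not depend on $\tau$.

For every $x\ge0$,
$$\sum_{i\ge0}g(2^ix)\{1-g(2^ix)\}\le4.$$
Among the values $\tau=2^i\tau_0s$ with $0\le i<i_0$, one therefore satisfies $\operatorname{tr}(H_\tau-H_\tau^2)\le4s/i_0$. Fix $i_0\ge16/c'$, so that $\Psi_1(H_\tau)\ge c's/2$ for this value. Since $\tau_{1/2}/s\to\infty$, each of these finitely many values eventually equals some $\tau_\alpha$. Lemma A.3 and (16) finish the proof. ∎

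**Proof of Theorem 3.3.** The case $N=n$ is trivial, and Lemma A.2 covers $\alpha\in\{0,1\}$. Since $|\Psi_\eta(H)|\lesssim\operatorname{tr}H$, it suffices to show that $\operatorname{tr}H=o_p(s)$ uniformly in $\alpha$. We bound numerical rank by rational approximation, as in Beckermann and Townsend (2017), using Newman's (1964) product.

Put $S=\widehat{\mathcal T}^{\mathrm N}-I$ and $S'=(n/N)\widehat{\mathcal T}^{\mathrm L}-I$. Adding one observation changes a centered scatter operator by rank at most one, so $\operatorname{rank}(S-S')\le N-n$. We have $n/N=1-o(1/s)$. By Lemma A.1, with probability tending to one, both spectra lie in $\{c/s\le|x|\le Cs^q\}$, and the positive spectral projectors are $\widehat\Pi^{\mathrm N}$ and $\widehat\Pi^{\mathrm L}$.

Let $x_i=2^ic/s$ range over $O(\log s)$ values covering $[c/s,Cs^q]$. For even $p$, define
$$\varphi(x)=\Big\{1+\prod_i\Big(\frac{x_i-x}{x_i+x}\Big)^p\Big\}^{-1}.$$
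For positive $x$ in this range, every ratio has modulus at most one, and one has modulus at most $1/3$. Replacing $x$ by $-x$ inverts the ratios. Hence $\varphi$ is within $3^{-p}$ of $\mathbf 1\{x>0\}$ on both spectra.

The function $\varphi$ is a product of $O(p\log s)$ complex Möbius factors without real poles. By the resolvent identity and telescoping, $\varphi(S)-\varphi(S')$ has rank $O\{(N-n)p\log s\}$. Thus $\widehat\Pi^{\mathrm N}-\widehat\Pi^{\mathrm L}$ is within $2\cdot3^{-p}$, in operator norm, of an operator of that rank.

In RKHS coordinates,
$$K^{\mathrm N}-K^{\mathrm L}=(-K^{\mathrm L},\ I)\,(\widehat\Pi^{\mathrm N}-\widehat\Pi^{\mathrm L})\binom I{K^{\mathrm N}}.$$
The singular values of $B$ are at most $\xi^{-1/2}$ times those of $K^{\mathrm N}-K^{\mathrm L}$. Therefore
$$\operatorname{tr}H\lesssim(N-n)p\log s+s\,9^{-p}/\xi.$$
Taking $p$ to be a sufficiently large multiple of $\log n$, rounded to an even integer, gives $\operatorname{tr}H\lesssim(N-n)\log^2n=o(s)$. ∎
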